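# The Projection Operator on Lie Groups: Derivatives of All Orders, a Converse Stability Theorem, and Quadratic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract—** The projection operator turns a state-control curve into a trajectory by means of a tracking feedback. Saccon, Hauser, and Aguiar computed its second covariant derivative at a trajectory of a system on a Lie group. For smooth data with bounded derivatives, we compute its Taylor expansion to every order, also at curves that are not trajectories. If the closed-loop linearization is exponentially stable, all derivatives are bounded independently of the horizon, and for analytic data the series converges on a ball of fixed radius.

Our main result is a converse. Consider a time-invariant control-affine system that is uniformly strongly accessible, with brackets of length at most $r$, along a trajectory with bounded control. If the first $r$ derivatives of the operator are bounded independently of the horizon, then the closed-loop linearization is exponentially stable. The number $r$ cannot be lowered in general.

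We also prove local quadratic convergence of the Lie group projection operator Newton method under the second-order sufficient condition. With uniformly stabilizing gains and uniform bounds on the data and the coercivity constant, the estimates do not depend on the horizon.

**Index Terms—** Exponential stability, Lie brackets, Lie groups, Newton method, optimal control, projection operator approach.

## I. INTRODUCTION

A tracking controller maps approximate trajectories of a nonlinear system to exact ones. Hauser and Meyer [2] showed that, on a vector space, a stabilizing controller defines a smooth projection onto the trajectory manifold. Hauser [3] built a quadratically convergent optimization method on this fact.

Saccon, Hauser, and Aguiar [1] carried the construction over to Lie groups. Their central result, [1, Theorem 5.4], expresses the second covariant derivative of the projection operator at a trajectory through a linear differential equation. They conjectured that the resulting Newton method converges quadratically. They also expected the rate to survive when the exponential and the logarithm are replaced by second-order approximations.

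This paper strengthens that result in three ways, for smooth data with bounded derivatives.

1. Theorem 4.2 gives the Taylor coefficients of every order, at any curve whose tracking error stays in a compact part of the domain of the logarithm. Theorem 5.4 of [1] is the case of order two and zero tracking error.
2. Theorem 4.3 determines when these derivatives remain bounded as the horizon grows. For control-affine systems that are uniformly strongly accessible of depth $r$, boundedness of the first $r$ derivatives is equivalent to exponential stability of the closed-loop linearization. It therefore forces boundedness of all derivatives and, for analytic data, convergence of the Taylor series on the infinite horizon. The first $r-1$ derivatives do not suffice.
3. Theorem 5.1 proves both conjectures of [1] at minimizers that satisfy the second-order sufficient condition. First-order approximations of the exponential and the logarithm are enough.

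The expansion uses classical tools: the differential of the exponential map as in the Magnus expansion [4], the cancellation behind log-linear error dynamics [5], and Volterra expansions [6].

The closest predecessors of the converse are the theorems of Perron [7] and of Silverman and Anderson [8]. They deduce exponential stability of a linear system from bounded-input bounded-state stability, under full actuation and uniform complete controllability, respectively. Here the linearization may be uncontrollable, and the nominal control and the gain are only measurable. To our knowledge, Theorem 4.3 is new even on $\mathbb R^n$. Its proof extracts brackets from higher differentials of an endpoint map, as is done for Goh conditions in [9], but without assuming that lower differentials vanish. It borrows three further ideas:

- complex-valued controls remove obstructions to controllability [10];
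- averaging over roots of unity isolates the diagonal of a polynomial [11];
- a sum of products is singular where all its factors vanish, as in the theory of strength of polynomials [12].

Among recent convergence results, Feng and Zhang [13] prove a quadratic rate for Newton's method for optimal control on $\mathbb R^n$, with horizon-dependent constants. Weigl and Schiela [14] prove a superlinear rate for a Lagrange–Newton method on manifolds. The freedom to change connections and retractions is known in finite dimensions [15], [16]. Horizon-independent estimates for linear quadratic problems appear in [17].

Section II fixes the setting, and Section III derives the error equation. Section IV contains the results on the projection operator, and Section V treats the Newton method. Examples and conclusions follow in Sections VI and VII. The converse is proved in Appendices A and B.

## II. PROJECTION OPERATOR APPROACH

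### A. Review of the Operator on a Lie Group

Let $G$ be a real Lie group of dimension $n$, and fix an inner product on its Lie algebra $\mathfrak g$. We write $e^y=\exp y$. The map $\log$ is the inverse of $\exp$ on an open set $\mathcal O\ni0$ on which $\exp$ is a diffeomorphism. Time ranges over $[0,T]$, or over $[0,\infty)$ if $T=\infty$.

A *trajectory* is a solution $(g,u)$ of
$$\dot g=g\,\lambda(g,u,t),\qquad g(0)=g_0,\qquad u(t)\in\mathbb R^m. \tag{1}$$
The *projection operator* $\mathcal P$ sends a curve $\xi=(\alpha,\mu)$ in $G\times\mathbb R^m$ to the trajectory produced by the feedback
$$u=\mu+K(t)\log(g^{-1}\alpha). \tag{2}$$

Fix a curve $\xi$ for which $\eta=(g,u)=\mathcal P(\xi)$ exists. Its tracking error is $d=\log(g^{-1}\alpha)$, which vanishes if $\xi$ is a trajectory. Set
$$\Lambda_t(y,w)=\lambda(g(t)e^y,u(t)+w,t)-\lambda(g(t),u(t),t). \tag{3}$$

*Assumption 2.1:* All data are measurable in $t$, and $\lambda(\eta(t),t)$ is locally integrable. The gain $K$ is bounded, and $d(t)$ stays in a compact subset of $\mathcal O$. On a ball $|(y,w)|<\rho_0$, each $\Lambda_t$ is smooth and satisfies $|D^q\Lambda_t|\le L_q$ for all $q\ge1$, with $L_q$ independent of $t$.

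This assumption is in force throughout. We call $\rho_0$, the $L_q$, the bound on $K$, and the compact set the *data bounds*. They do not include a bound on $\lambda(\eta(t),t)$. The data are *analytic* if one can take $L_q=q!\,L^q$ for some $L$.

### B. Notation and Definitions

For a curve $\zeta=(\beta,\nu)$ in $\mathfrak g\times\mathbb R^m$, put $\xi\exp\zeta=(\alpha e^\beta,\mu+\nu)$. The *local projection operator* $\mathcal N$ of [1] is defined by
$$\mathcal P(\xi\exp\zeta)=\eta\exp\mathcal N(\zeta). \tag{4}$$
The $L_p$ norm in time is $\|\cdot\|_p$, and $[\varepsilon^k]$ extracts a Taylor coefficient at $\varepsilon=0$. We use the functions
$$\varphi(z)=\frac{1-e^{-z}}z,\qquad \psi(z)=\frac1{\varphi(z)}=\sum_{j\ge0}\psi_jz^j=1+\frac z2+\frac{z^2}{12}-\frac{z^4}{720}+\cdots .$$
The left-trivialized differential of $\exp$ at $y$ is $\varphi(\mathrm{ad}_y)$. For $y\in\mathcal O$, the symbol $\psi(\pm\mathrm{ad}_y)$ denotes the inverse of $\varphi(\pm\mathrm{ad}_y)$.

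*Definition 2.1:* A smooth map $F$ from a ball of $L_\infty$ into $L_\infty$ is *tame* if, for every $k\ge1$, there is a constant $C_k$ such that
$$\|D^kF(\zeta)(\zeta_1,\dots,\zeta_k)\|_p\le C_k\prod_{i=1}^k\|\zeta_i\|_{p_i}\quad\text{whenever}\quad\frac1p=\sum_i\frac1{p_i}\le1, \tag{5}$$
for all $\zeta$ in the ball and all $\zeta_i\in L_\infty\cap L_{p_i}$.

A map that acts pointwise in time, with each derivative bounded uniformly in $t$, is tame by Taylor's theorem and Hölder's inequality. Compositions of tame maps are tame by the chain rule.

## III. THE ERROR EQUATION ON THE LIE ALGEBRA

*Proposition 3.1:* For $(y,w)$ and $\zeta$ small, the curve $\eta\exp(y,w)$ is a trajectory if and only if
$$\dot y=-\mathrm{ad}_{\lambda(\eta,t)}\,y+\psi(\mathrm{ad}_y)\Lambda_t(y,w),\qquad y(0)=0. \tag{6}$$
It equals $\mathcal P(\xi\exp\zeta)$ if and only if, in addition,
$$w=H_t(y,\zeta):=\nu+K\big(\log(e^{-y}e^de^\beta)-d\big). \tag{7}$$

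*Proof:* The left-trivialized velocity of $ge^y$ is $e^{-\mathrm{ad}_y}\lambda(\eta,t)+\varphi(\mathrm{ad}_y)\dot y$. Hence (1) reads
$$\varphi(\mathrm{ad}_y)\dot y=(I-e^{-\mathrm{ad}_y})\lambda(\eta,t)+\Lambda_t(y,w).$$
Since $I-e^{-\mathrm{ad}_y}=\varphi(\mathrm{ad}_y)\mathrm{ad}_y$, this is (6). Subtracting (2) for $\xi$ from (2) for $\xi\exp\zeta$ gives (7). ∎

*Proposition 3.2:* Let $y(\varepsilon)$ be a smooth curve in $\mathfrak g$ that vanishes at $\varepsilon=0$, and let $\Delta(\varepsilon)=\log(e^{-y(\varepsilon)}e^de^{\varepsilon\beta})$. With primes denoting $\partial_\varepsilon$,
$$\Delta'=\psi(\mathrm{ad}_\Delta)\beta-\psi(-\mathrm{ad}_\Delta)\varphi(\mathrm{ad}_y)y'. \tag{8}$$

*Proof:* Differentiating $e^\Delta=e^{-y}e^de^{\varepsilon\beta}$ gives $\varphi(\mathrm{ad}_\Delta)\Delta'=\beta-e^{-\mathrm{ad}_\Delta}\varphi(\mathrm{ad}_y)y'$. Now use $\psi(z)e^{-z}=\psi(-z)$. ∎

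The open-loop and closed-loop linearizations are therefore described by
$$A=D_1\Lambda_t(0)-\mathrm{ad}_{\lambda(\eta,t)},\qquad B=D_2\Lambda_t(0),\qquad A_c=A-BK\psi(-\mathrm{ad}_d).$$
Let $\Phi$ be the transition matrix of $A_c$. *Exponential stability* means that, for some $M\ge1$ and $a>0$,
$$|\Phi(t,s)|\le Me^{-a(t-s)},\qquad t\ge s. \tag{9}$$
On a finite horizon, (9) always holds with an $M$ that may depend on $T$.

## IV. DERIVATIVES OF THE PROJECTION OPERATOR

### A. Smoothness and Convergence of the Taylor Series

Write $\chi_k=(y_k,w_k)=\frac1{k!}D^k\mathcal N(0)(\zeta,\dots,\zeta)$.

*Proposition 4.1:* Assume (9), let $T\le\infty$, and put $\sigma=M\max(1,1/a)$. There is $C$, depending only on $G$ and the data bounds, such that $\mathcal N$ is defined and tame on the ball $\|\zeta\|_\infty<\rho:=(4C\sigma)^{-2}$. The constants $C_k$ depend only on $G$, the data bounds, and $\sigma$. The right-hand side of (5) also bounds the supremum norm of the state component of the derivative.

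For analytic data, $C$ can be chosen so that on this ball
$$\mathcal N(\zeta)=\sum_{k\ge1}\chi_k,\qquad\|\chi_k\|_\infty\le C\,(\|\zeta\|_\infty/\rho)^k. \tag{10}$$

*Proof:* Put $(\mathcal Gf)(t)=\int_0^t\Phi(t,s)f(s)\,ds$. By the inequalities of Young and Hölder, $\mathcal G$ has norm at most $\sigma$ from $L_p$ to $L_p$ and from $L_p$ to $L_\infty$. Equations (6) and (7) are equivalent to $y=\mathcal GF(y,\zeta)$ and $w=H(y,\zeta)$, where
$$F_t(y,\zeta)=\psi(\mathrm{ad}_y)\Lambda_t(y,H_t(y,\zeta))-\big(D_1\Lambda_t(0)-BK\psi(-\mathrm{ad}_d)\big)y .$$
On a fixed ball, all derivatives of $F_t$ and $H_t$ are controlled by the data bounds. Moreover, $F_t(0,0)=0$ and $D_yF_t(0,0)=0$. Hence there is $C\ge1$ with
$$|D_yF_t|\le C(|y|+|\zeta|),\qquad|F_t(0,\zeta)|\le C|\zeta|\qquad\text{for }|y|,|\zeta|\le1/C.$$
For $\|\zeta\|_\infty<\rho$, the map $y\mapsto\mathcal GF(y,\zeta)$ is then a $\frac12$-contraction of the ball $\|y\|_\infty\le(4C\sigma)^{-1}$ into its interior. Its fixed point is smooth in $\zeta$ by the implicit function theorem.

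The derivative $Y=D^ky(\zeta)(\zeta_1,\dots,\zeta_k)$ satisfies $Y=\mathcal G(D_yF\,Y+R)$. Here $R$ is a finite sum of bounded multilinear forms applied to the $\zeta_i$ and to lower derivatives of $y$, and each $\zeta_i$ enters each term exactly once. Induction and Hölder's inequality bound $\|R\|_p$ by a multiple of $\prod\|\zeta_i\|_{p_i}$. The Neumann series for $Y$ converges in both $L_\infty$ and $L_p$. It gives $\|Y\|_p\le2\sigma\|R\|_p$, and the equation then gives $\|Y\|_\infty\le2\sigma\|R\|_p$. The component $w=H(y,\zeta)$ is tame by composition.

For analytic data, $F_t$ and $H_t$ extend holomorphically to a fixed complex ball, with uniform bounds. After enlarging $C$, the same contraction works for complex $\zeta$. Its fixed point is a bounded uniform limit of holomorphic iterates, so Cauchy's estimates give (10). ∎

### B. The Derivatives of Every Order

Write $\Lambda^{(q)}=D^q\Lambda_t(0)$. Given $\chi_1,\dots,\chi_{k-1}$ and curves $d_1,\dots,d_{k-1}$ in $\mathfrak g$, put
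$$\hat y=\sum_{1\le i<k}\varepsilon^iy_i,\qquad\hat\Delta=d+\sum_{1\le i<k}\varepsilon^id_i,$$
and define
$$s_k=\sum_{\substack{j\ge0,\ q\ge1\\ j+q\ge2}}\frac{\psi_j}{q!}\sum_{i_1+\dots+i_j+l_1+\dots+l_q=k}\mathrm{ad}_{y_{i_1}}\cdots\mathrm{ad}_{y_{i_j}}\Lambda^{(q)}(\chi_{l_1},\dots,\chi_{l_q}), \tag{11}$$
$$\tilde s_k=\frac1k[\varepsilon^{k-1}]\Big(\psi(\mathrm{ad}_{\hat\Delta})\beta-\psi(-\mathrm{ad}_{\hat\Delta})\varphi(\mathrm{ad}_{\hat y})\hat y'\Big). \tag{12}$$
All indices in the inner sum of (11) are positive, and hence smaller than $k$.

**Theorem 4.2:** Let $T<\infty$, or let $T=\infty$ and assume (9). For every $k\ge1$, the coefficient $\chi_k$ and the curve $d_k$ are determined recursively by
$$\dot y_k=Ay_k+Bw_k+s_k,\qquad y_k(0)=0, \tag{13}$$
$$d_k=-\psi(-\mathrm{ad}_d)y_k+\tilde s_k,\qquad w_k=Kd_k+\mathbf 1_{\{k=1\}}\nu. \tag{14}$$

*Proof:* By Proposition 4.1, $(y,w)=\mathcal N(\varepsilon\zeta)$ is smooth in $\varepsilon$ with values in $L_\infty$. We may therefore compare Taylor coefficients in the integral form of (6). In the coefficient of $\varepsilon^k$, the terms that contain $\chi_k$ are $Ay_k+Bw_k$, and the others are listed in (11).

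Let $d_k=[\varepsilon^k]\Delta$, with $\Delta$ as in Proposition 3.2. Then (7) gives the formula for $w_k$. On the right-hand side of (8), the coefficient of $\varepsilon^{k-1}$ involves only $d_1,\dots,d_{k-1}$ and $y_1,\dots,y_k$. The curve $y_k$ occurs only in the term $-k\psi(-\mathrm{ad}_d)y_k$. This proves (14). ∎

All orders share the matrix $A_c$. At a trajectory, where $d=0$, one has $s_1=0$, $\tilde s_1=\beta$, and
$$s_2=\tfrac12[y_1,\Lambda^{(1)}\chi_1]+\tfrac12\Lambda^{(2)}(\chi_1,\chi_1),\qquad\tilde s_2=-\tfrac12[y_1,\beta].$$
Doubling and polarizing these expressions gives equations (52) and (53) of [1, Theorem 5.4]. At the next order,
$$\begin{aligned}s_3={}&\Lambda^{(2)}(\chi_1,\chi_2)+\tfrac16\Lambda^{(3)}(\chi_1,\chi_1,\chi_1)+\tfrac12[y_2,\Lambda^{(1)}\chi_1]\\&+\tfrac12\big[y_1,\Lambda^{(1)}\chi_2+\tfrac12\Lambda^{(2)}(\chi_1,\chi_1)\big]+\tfrac1{12}[y_1,[y_1,\Lambda^{(1)}\chi_1]],\\ \tilde s_3={}&-\tfrac12[y_2,\beta]+\tfrac1{12}[y_1+\beta,[y_1,\beta]].\end{aligned}$$

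*Remark 4.1:* The coefficients also determine the symmetrized covariant derivatives of $\mathcal P$ for the (0) connection used in [1], whose connection function is $\frac12[\cdot,\cdot]$. The curve $\varepsilon\mapsto\xi\exp(\varepsilon\zeta)$ is a geodesic. Its image under $\mathcal P$ has left-trivialized state velocity $V=\varphi(\mathrm{ad}_y)y'$. The Leibniz rule thus gives
$$\eta^{-1}\mathbb D^k\mathcal P(\xi)(\xi\zeta,\dots,\xi\zeta)=\Big((\partial_\varepsilon+\tfrac12\mathrm{ad}_V)^{k-1}V\big|_{\varepsilon=0},\ k!\,w_k\Big).$$

### C. A Converse Stability Theorem

Now let $\xi$ and $\eta$ be defined on $[0,\infty)$, and let $\mathcal N^T$ be the local projection operator of their restriction to $[0,T]$.

Consider letters $X_0,\dots,X_m$, of which $X_1,\dots,X_m$ are the *control letters*. A *control bracket* is an iterated Lie bracket, possibly of length one, that contains a control letter. Given vector fields $f_0,\dots,f_m$, we write $f_Z$ for the result of substituting $f_i$ for $X_i$ in $Z$.

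*Definition 4.1:* The system is *uniformly strongly accessible of depth $r$ along $\eta$* if the following conditions hold.

1. It has the form $\dot g=f_0(g)+\sum_iu_if_i(g)$ with smooth $f_i$, and the control $u$ of $\eta$ is bounded.
2. The maps $y\mapsto(g(t)e^y)^{-1}f_i(g(t)e^y)$, and each of their derivatives, are bounded on $|y|<\rho_0$ uniformly in $t$.
3. There is $c_0>0$ such that
$$\max_Z\big|\langle b,g(t)^{-1}f_Z(g(t))\rangle\big|\ge c_0|b|,\qquad b\in\mathfrak g,\ t\ge0, \tag{15}$$
where $Z$ ranges over the control brackets of length at most $r$.

This is a uniform version of the rank condition of [19]. Conditions 2 and 3 hold if the $f_i$ are left-invariant and these brackets span $\mathfrak g$. They also hold if $g(t)$ stays in a compact set on which these brackets span the tangent space.

The following is the main result. It is proved in Appendix A.

**Theorem 4.3:** Let Assumption 2.1 hold on $[0,\infty)$, and let the system be uniformly strongly accessible of depth $r$ along $\eta=\mathcal P(\xi)$. The following statements are equivalent.

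(i) For $k=1,\dots,r$, the norm of $D^k\mathcal N^T(0)$ as a multilinear map on $L_\infty[0,T]$ is bounded independently of $T$.

(ii) The closed-loop linearization satisfies (9) on $[0,\infty)$.

(iii) $\mathcal N$ is defined, smooth, and tame on a ball about the origin of $L_\infty[0,\infty)$.

For analytic data, they are also equivalent to the validity of (10) on such a ball. For each $r\ge2$, the equivalence fails in general if (i) is required only for $k\le r-1$.

## V. CONVERGENCE OF THE NEWTON METHOD

Let $T<\infty$ and consider the cost
$$h(\alpha,\mu)=\int_0^Tl(\alpha,\mu,t)\,dt+l_f(\alpha(T)).$$
A *tangent vector* at a trajectory is a bounded solution $\zeta=(z,v)$ of the linearization $\dot z=Az+Bv$, $z(0)=0$, about that trajectory.

Call $(\mathsf R,\mathsf L)$ an *admissible pair* if $\mathsf R$ and $\mathsf L$ are smooth local maps that agree to first order with $\exp$ at $0$ and with $\log$ at the identity, respectively. Given a trajectory $(g,u)$ and a gain, such a pair defines a map $\Pi$. The trajectory $\Pi(z,v)$ is the projection of $(g\mathsf R(z),u+v)$, computed with $\mathsf L$ in place of $\log$ in (2).

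Fix two admissible pairs. At an iterate $\eta_i$ with gain $K_i$, they define maps $\Pi_i$ and $\bar\Pi_i$.

**Algorithm.** Given a trajectory $\eta_0$, repeat for $i=0,1,\dots$:

1. Choose a gain $K_i$.
2. Let $\zeta_i$ minimize the second-order Taylor polynomial of $h\circ\Pi_i$ at $0$ over the tangent vectors at $\eta_i$.
3. Let $\gamma_i$ minimize $h(\bar\Pi_i(\gamma\zeta_i))$ over $\gamma\in(0,1]$, or take $\gamma_i=1$.
4. Set $\eta_{i+1}=\bar\Pi_i(\gamma_i\zeta_i)$.

When both pairs are $(\exp,\log)$, this is the method (13)–(15) of [1]. The Hessian of any left-invariant connection, with connection function $\omega$, is obtained in step 2 from $\mathsf R(z)=\exp(z-\frac12\omega(z,z))$. Indeed, $\varepsilon\mapsto g\mathsf R(\varepsilon z)$ then has zero covariant acceleration at $\varepsilon=0$.

*Assumption 5.1:* The trajectory $\eta^*=(g^*,u^*)$ has finite cost and satisfies Assumption 2.1 and (9) with some gain $K^*$. The functions $l(g^*e^y,u^*+w,t)$ and $l_f(g^*(T)e^y)$ are smooth on $|(y,w)|<\rho_0$, with each derivative of positive order bounded uniformly in $t$. For some $\kappa>0$ and all tangent vectors $\zeta$ at $\eta^*$,
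$$D(h\circ\mathcal P)(\eta^*)\,\eta^*\zeta=0,\qquad\mathbb D^2(h\circ\mathcal P)(\eta^*)(\eta^*\zeta,\eta^*\zeta)\ge\kappa\|\zeta\|_2^2. \tag{16}$$
The gains $K_i$ have a common bound, and the closed-loop linearizations about the $\eta_i$ satisfy (9) with common constants.

By Gronwall's inequality, the choice $K_i=K^*$ meets the last requirement near $\eta^*$. For a fixed $T$, so does any uniformly bounded choice of gains.

**Theorem 5.1:** Under Assumption 5.1, there are $\rho_*>0$ and $C$ with the following property. Write $\eta_i=\eta^*\exp\mathbf e_i$. If $\|\mathbf e_0\|_\infty\le\rho_*$, then the algorithm is well defined, $\|\mathbf e_i\|_\infty\to0$, and
$$\|\mathbf e_{i+1}\|_p\le C\|\mathbf e_i\|_\infty\|\mathbf e_i\|_p,\qquad1\le p\le\infty. \tag{17}$$
The constants depend only on $G$, the two pairs, and the constants in Assumption 5.1. They do not otherwise depend on $T$.

*Proof:* All constants below have the stated dependence.

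*1) A chart.* Let $\mathcal N^*$ be the local projection operator at $\eta^*$ with gain $K^*$, and put $\Gamma(\nu)=\eta^*\exp\mathcal N^*(0,\nu)$. By (7), every trajectory $\eta^*\exp(y,w)$ near $\eta^*$ equals $\Gamma(\nu)$ for exactly one small $\nu$, namely $\nu=w+K^*y$. Together with tameness, this shows that $\|\nu\|_p$ and $\|(y,w)\|_p$ are comparable for all $p$.

Let $J=h\circ\Gamma$. Proposition 4.1 and the chain rule give
$$|D^kJ(\nu)(\nu_1,\dots,\nu_k)|\le C_k\prod_i\|\nu_i\|_{p_i}\qquad\text{if }\sum_i1/p_i=1. \tag{18}$$
The terminal cost is covered by the supremum bound on the state component. Thus $DJ(\nu)$ is represented in the $L_2$ pairing by some $\nabla J(\nu)\in L_\infty$. Likewise, $D^2J(0)$ is represented by a symmetric operator $\mathcal H$ that is bounded in every $L_p$ norm.

*2) The iteration in the chart.* Let $\eta=\Gamma(\nu)$ be the current iterate, and let $U=\eta^{-1}D\Gamma(\nu)$. The map $U$ is injective, is bounded in every $L_p$ norm, and takes values in the tangent vectors at $\eta$.

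Assumption 2.1 holds about $\eta$ with uniform bounds, on a smaller ball. An admissible pair replaces the logarithm in (7) by $\mathsf L(e^{-y}\mathsf R(\beta))$, which has the same linear part and bounded derivatives. The proof of Proposition 4.1 therefore shows that $\zeta\mapsto\log(\eta^{-1}\Pi(\zeta))$ is tame. By (13) and (14) with $k=1$, its derivative at $0$ fixes every tangent vector. Since $\Pi$ takes values in the range of $\Gamma$, every tangent vector is of the form $U\delta$.

It follows that
$$\Pi(U\delta)=\Gamma(\Theta(\delta)),\qquad\bar\Pi(U\delta)=\Gamma(\bar\Theta(\delta)),$$
where $\Theta$ and $\bar\Theta$ are tame on a fixed ball, have value $\nu$ at $0$, and have derivative $I$ there. In the variable $\delta$, the model in step 2 has gradient $\nabla J(\nu)$ and a Hessian $\mathcal H_\nu$ given by
$$\langle\mathcal H_\nu\delta,\delta'\rangle=D^2J(\nu)(\delta,\delta')+\langle\nabla J(\nu),D^2\Theta(0)(\delta,\delta')\rangle.$$
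At $\nu=0$, with the pair $(\exp,\log)$ and the gain $K^*$, condition (16) gives $\nabla J(0)=0$ and $\langle\mathcal H\delta,\delta\rangle\ge\kappa'\|\delta\|_2^2$ for some $\kappa'>0$. Then (5) and (18) give
$$\|\mathcal H_\nu-\mathcal H\|_{L_p\to L_p}\le C\|\nu\|_\infty,\qquad\|\nabla J(\nu)-\mathcal H\nu\|_p\le C\|\nu\|_\infty\|\nu\|_p. \tag{19}$$

*3) The inverse of $\mathcal H$.* Apply Theorem 4.2 at $\eta^*$ with $\zeta=(0,\delta)$. It gives
$$y_1=\mathcal GB\delta,\qquad w_1=\delta-K^*y_1,\qquad y_2=\mathcal Gs_2,\qquad w_2=-K^*y_2 .$$
By Fubini's theorem and (9), the contribution of $\chi_2$ to $[\varepsilon^2]J(\varepsilon\delta)$ is the integral of $s_2$ against a bounded function. Hence $\langle\mathcal H\delta,\delta\rangle$ is the integral of a bounded quadratic form in $(y_1(t),\delta(t))$, plus a bounded quadratic form in $y_1(T)$. Substituting $y_1=\mathcal GB\delta$ yields
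$$(\mathcal H\delta)(t)=W(t)\delta(t)+\int_0^T\mathsf k(t,s)\delta(s)\,ds,\qquad|\mathsf k(t,s)|\le Ce^{-a|t-s|},$$
with $W$ bounded and symmetric. Testing coercivity on shrinking intervals shows that $W(t)\succeq\kappa'I$ almost everywhere.

By coercivity, $\mathcal H$ is invertible on $L_2$. Let $\mathcal H\delta=f\in L_\infty$. Following the weighting argument of [18], fix $t_0$ and put $\varpi(t)=e^{-a_0|t-t_0|}$. The operator $\varpi\mathcal H\varpi^{-1}-\mathcal H$ has a kernel bounded by $Ce^{-a|t-s|}(e^{a_0|t-s|}-1)$. For a small fixed $a_0\in(0,a)$, its norm on $L_2$ is at most $\kappa'/2$. Therefore
$$\|\varpi\delta\|_2\le(2/\kappa')\|\varpi f\|_2\le C\|f\|_\infty.$$
The Cauchy–Schwarz inequality now gives $|\int\mathsf k(t_0,s)\delta(s)\,ds|\le C\|f\|_\infty$. Since $t_0$ is arbitrary and $W\succeq\kappa'I$, we obtain $\|\delta\|_\infty\le C\|f\|_\infty$. By symmetry and interpolation, $\mathcal H^{-1}$ is uniformly bounded on all $L_p$.

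*4) The step.* For small $\|\nu\|_\infty$, (19) shows that $\mathcal H_\nu$ is coercive and has a uniformly bounded inverse on all $L_p$. The unique minimizer of the model is $\delta=-\mathcal H_\nu^{-1}\nabla J(\nu)$, and
$$\|\nu+\delta\|_p=\|\mathcal H_\nu^{-1}(\mathcal H_\nu\nu-\nabla J(\nu))\|_p\le C\|\nu\|_\infty\|\nu\|_p. \tag{20}$$
If $\delta=0$, then $\nu=0$ and there is nothing to prove. Otherwise, let $j(\gamma)=J(\bar\Theta(\gamma\delta))$ and $Q=\langle\mathcal H_\nu\delta,\delta\rangle\ge\frac{\kappa'}2\|\delta\|_2^2$.

We have $j'(0)=-Q$. Estimate (19), applied to both pairs, gives $|j''(0)-Q|\le C\|\nu\|_\infty\|\delta\|_2^2$. Estimates (5) and (18) give $|j'''|\le C\|\delta\|_\infty\|\delta\|_2^2$ on $[0,1]$. Thus
$$j'(\gamma)=Q\big(\gamma-1+O(\|\nu\|_\infty)\big),\qquad0\le\gamma\le1.$$
A minimizer over $(0,1]$ therefore exists, and every minimizer satisfies $1-\gamma\le C\|\nu\|_\infty$.

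The next iterate has coordinate $\bar\Theta(\gamma\delta)$. By tameness and (20),
$$\|\bar\Theta(\gamma\delta)\|_p\le\|\nu+\delta\|_p+(1-\gamma)\|\delta\|_p+C\|\delta\|_\infty\|\delta\|_p\le C\|\nu\|_\infty\|\nu\|_p .$$
This is (17). For small $\rho_*$, the error at least halves at each step, so the argument applies to all iterates. ∎

## VI. WORKED EXAMPLES

*1) Attitude kinematics.* For the system $\dot g=g\hat u$ on $SO(3)$ considered in [1], one has $\Lambda_t(y,w)=w$, $A=-\hat u$, and $B=I$. With $K=aI$, condition (9) holds with $M=1$ at every trajectory, because $\hat u$ is skew-symmetric. The series (10) therefore converges on one and the same ball about all trajectories, whatever their speed and horizon. The first forcing terms are
$$s_2=\tfrac12y_1\times w_1,\qquad s_3=\tfrac12(y_2\times w_1+y_1\times w_2)+\tfrac1{12}y_1\times(y_1\times w_1).$$
If the third input is removed, the system has depth two along every trajectory with bounded control. By Theorem 4.3, the two derivatives computed in [1] are then bounded uniformly in $T$ exactly when (10) holds on the infinite horizon.

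*2) The radius in Proposition 4.1.* Let $G=\mathbb R$, $\dot g=-ag+g^2+u$, $K=0$, $g_0=0$, and $\xi=0$, with $0<a\le1$. The data bounds are uniform in $a$, and $\sigma=1/a$. A constant input $\nu>a^2/4$ causes blowup in finite time. Hence the order $\sigma^{-2}$ of the radius is optimal.

*3) The number of derivatives in Theorem 4.3.* Fix $r\ge2$. Let $G$ be the simply connected group whose Lie algebra has a basis $\mathsf e_0,\dots,\mathsf e_r$ with $[\mathsf e_0,\mathsf e_j]=\mathsf e_{j+1}$ for $1\le j<r$. All other brackets of basis elements vanish, up to antisymmetry. Define a linear map $\mathcal D$ by $\mathcal D\mathsf e_j=-\mathsf e_j$ for $j<r$ and $\mathcal D\mathsf e_r=0$, and set
$$\lambda(e^y,u)=\varphi(\mathrm{ad}_y)\mathcal Dy+u_1\mathsf e_0+u_2\mathsf e_1 .$$
Take $K=0$, and let $\xi$ be the trajectory at rest at the identity with zero control. The data are analytic, and the system is uniformly strongly accessible of depth $r$. Equation (6) becomes
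$$\dot y=\mathcal Dy+\psi(\mathrm{ad}_y)(\nu_1\mathsf e_0+\nu_2\mathsf e_1).$$

Give $\mathsf e_0$ weight one, and give $\mathsf e_j$ weight $j$ for $j\ge1$. The bracket adds weights and $\mathcal D$ preserves them. The component of $y$ of weight $k$ is therefore homogeneous of degree $k$ in $\nu$, so it equals $y_k$. For $k<r$, it satisfies
$$\dot y_k=-y_k+(\text{a fixed polynomial in }\nu,y_1,\dots,y_{k-1}).$$
By induction and polarization, the first $r-1$ derivatives of $\mathcal N^T$ at $0$ are bounded uniformly in $T$. Yet $A_c=\mathcal D$ has the eigenvalue zero, so (9) fails on $[0,\infty)$.

## VII. CONCLUSION

The second derivative computed in [1] is one step of a recursion that yields the whole Taylor expansion of the projection operator. For uniformly strongly accessible control-affine systems of depth $r$, the first $r$ terms decide whether the operator is smooth on the infinite horizon, and fewer terms do not suffice in general. The estimates on the expansion also give local quadratic convergence of the Newton method under Assumption 5.1, for every left-invariant connection and every admissible pair.

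The converse uses time invariance of the vector fields and affine dependence on the control. We have not addressed whether these restrictions can be removed.

## APPENDIX A
## PROOF OF THEOREM 4.3

Proposition 4.1 shows that (ii) implies (iii), and also (10) for analytic data. Each of these implies (i), by causality and polarization. The last assertion of the theorem is the third example of Section VI. It remains to show that (i) implies (ii). Under Definition 4.1, both $A$ and $A_c$ are bounded.

For $s\ge0$ and small $v\in L_\infty([s,s+1];\mathbb R^m)$, define $E_s(v)\in\mathfrak g$ as follows. Start from $g(s)$ at time $s$ and apply the open-loop control $u+v$ until time $s+1$. Then solve (1) backward to time $s$ with the control $u$. The point reached is $g(s)\exp E_s(v)$. The map $E_s$ is smooth near $0$, and $E_s(0)=0$.

*Lemma A.1:* There is $C$ such that, for all $s\ge0$ and all smooth real functions $\theta$ defined near $0\in\mathfrak g$,
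$$|D\theta(0)|\le C\max_{1\le k\le r}\|D^k(\theta\circ E_s)(0)\|. \tag{21}$$

The lemma is proved in Appendix B. Its constant does not depend on the higher derivatives of $\theta$. This is essential, because $\theta$ will be built from a flow over an arbitrarily long interval.

*1) Summation over unit intervals.* Fix $t\ge0$ and a unit vector $b\in\mathfrak g$. Let $P_k(\nu)=\langle b,y_k(t)\rangle$, computed for $\zeta=(0,\nu)$. This is a homogeneous polynomial of degree $k$ in $\nu$, which we extend to complex $\nu$. By (i), $|P_k(\nu)|\le C\|\nu\|_\infty^k$ for $k\le r$. Here and below, $C$ is independent of $t$ and $b$.

For integers $j$ with $0\le j\le t-1$, let
$$m_{j,k}=\sup\big\{|P_k(\nu)|:\ \nu\text{ complex},\ \|\nu\|_\infty\le1,\ \operatorname{supp}\nu\subset[j,j+1]\big\}.$$
Fix $k\le r$ and choose one such input $\nu_j$ for each $j$. After multiplying $\nu_j$ by a complex number of modulus one, we may assume that $P_k(\nu_j)\ge0$.

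Let the $\omega_j$ be independent and uniformly distributed over the $k$th roots of unity. A monomial of degree $k$ in the $\omega_j$ has mean zero unless it is a pure power. Hence
$$\sum_jP_k(\nu_j)=\mathbb E\,P_k\Big(\sum_j\omega_j\nu_j\Big)\le C.$$
Taking suprema and summing over $k$, we obtain
$$\sum_jm_j\le C,\qquad m_j:=\sum_{k=1}^rm_{j,k}. \tag{22}$$

*2) Removal of the feedback.* Fix $j$. For small $z\in\mathfrak g$, start from $g(j)e^z$ at time $j$. Apply the open-loop control $u$ on $[j,j+1]$ and the feedback (2) on $[j+1,t]$. Write the final state as $g(t)e^y$, and put $\theta(z)=\langle b,y\rangle$. If $\Phi_A$ is the transition matrix of $A$, then
$$\nabla\theta(0)=\Phi_A(j+1,j)^\top\Phi(t,j+1)^\top b.$$
Since $A$ and $A_c$ are bounded, $|\Phi(t,s)^\top b|\le C|D\theta(0)|$ for all $s\in[j,j+1]$.

For small $v$ on $[j,j+1]$, let $y_v$ solve the differential equation in (6) with $w=v$ and $y_v(j)=0$. Set
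$$\nu(v)=v-K\big(\log(e^{-y_v}e^d)-d\big)\quad\text{on }[j,j+1],$$
and $\nu(v)=0$ elsewhere. Then $\nu(0)=0$. By Gronwall's inequality on a unit interval, the derivatives of $v\mapsto\nu(v)$ at $0$ are bounded independently of $j$.

By (7), the perturbation $(0,\nu(v))$ makes the closed loop apply exactly $u+v$ on $[j,j+1]$. Consequently $\theta(E_j(v))=\langle b,y(t)\rangle$, where $y$ is the state component of $\mathcal N^t(0,\nu(v))$. All derivatives of $\nu(\cdot)$ are supported in $[j,j+1]$. The chain rule and polarization therefore give $\|D^k(\theta\circ E_j)(0)\|\le Cm_j$ for $k\le r$. Lemma A.1 yields
$$|\Phi(t,s)^\top b|\le Cm_j,\qquad s\in[j,j+1].$$

*3) Stability.* Sum this estimate over $j$, using (22), and let $b$ run through an orthonormal basis. The last interval, of length less than one, contributes a bounded amount. Thus
$$C_1:=\sup_{t\ge0}\int_0^t|\Phi(t,s)|\,ds<\infty.$$
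The rest is the classical linear argument. The identity $\Phi(t,s)=I+\int_s^t\Phi(t,\tau)A_c(\tau)\,d\tau$ gives a uniform bound $|\Phi(t,s)|\le C_2$ for $t\ge s$. Then
$$(t-s)|\Phi(t,s)|\le\int_s^t|\Phi(t,\tau)|\,|\Phi(\tau,s)|\,d\tau\le C_1C_2.$$
So $|\Phi(t,s)|\le\frac12$ whenever $t-s\ge2C_1C_2$, and (9) follows. ∎

## APPENDIX B
## TECHNICAL DETAILS: COMPLEX INPUTS AND THE ENDPOINT MAP

For $\ell\ge1$, consider the complex free associative algebra on $X_0,\dots,X_m$, modulo words of length greater than $\ell$. Let $\mathfrak n$ be the Lie subalgebra generated by the letters, and let $\mathfrak n_0$ be the ideal spanned by the control brackets.

For a bounded input $v:[0,\tau]\to\mathbb C^m$, let $S(v)$ be the value at time $\tau$ of the solution of
$$\dot S=S\Big(X_0+\sum_iv_iX_i\Big),\qquad S|_{t=0}=1.$$
It depends polynomially on $v$. It lies in the coset $\Sigma_\tau=\exp(\tau X_0+\mathfrak n_0)$ of the normal subgroup $\exp\mathfrak n_0$, and the logarithm identifies $\Sigma_\tau$ with an affine space. Concatenation of inputs corresponds to multiplication.

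The next lemma is a version of the complex controllability result of [10]. We prove it in the form needed here.

*Lemma B.1:* Every element of $\Sigma_1$ equals $S(v)$ for some step function $v:[0,1]\to\mathbb C^m$.

*Proof:* On inputs that are constant on each of $2^j$ equal parts of $[0,\frac12]$, the map $S$ is a polynomial map into $\Sigma_{1/2}$. The Zariski closures of the images are irreducible and increase with $j$. They therefore stabilize at some variety $\mathcal W$. By continuity of $S$ in $L_1$, this variety contains $S(v)$ for every bounded $v$ on $[0,\frac12]$.

For real inputs, $R=e^{-tX_0}S$ solves the analytic system
$$\dot R=RX_0-X_0R+R\sum_iv_iX_i$$
on the real form of $\exp\mathfrak n_0$. Its control brackets are left-invariant vector fields that span the tangent space. For an analytic system with this property, the set reachable at any given positive time has nonempty interior [19]. A real open set is Zariski dense in the complexification, so $\mathcal W=\Sigma_{1/2}$.

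By Chevalley's theorem, one of the polynomial images contains a nonempty Zariski open subset $\mathcal U$ of $\Sigma_{1/2}$. For $x\in\Sigma_1$, the nonempty Zariski open sets $\mathcal U$ and $x\,\mathcal U^{-1}$ meet. Hence $x$ is a product of two elements of $\mathcal U$. Concatenating the corresponding inputs proves the lemma. ∎

*Proof of Lemma A.1:* Suppose that (21) fails. Then there are times $s_i$ and functions $\theta_i$ such that $b_i=\nabla\theta_i(0)$ has norm one and
$$\max_{1\le k\le r}\|D^k(\theta_i\circ E_{s_i})(0)\|\to0. \tag{23}$$

*1) Choice of a bracket.* For a Lie polynomial $Z$ of length at most $r$, put
$$\pi_i(Z)=\langle b_i,g(s_i)^{-1}f_Z(g(s_i))\rangle.$$
These linear functionals are uniformly bounded. After passing to a subsequence, they converge to a functional $\pi$. By (15), $\pi$ is nonzero on some control bracket.

Let $\ell\le r$ be the least length of such a bracket. Among the control brackets of length $\ell$ on which $\pi$ is nonzero, choose one, $Z$, with the largest number $k$ of control letters. Then $1\le k\le\ell$, and
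$$\pi\text{ vanishes on all brackets of length at most }\ell\text{ with more than }k\text{ control letters.} \tag{24}$$
From now on we truncate at length $\ell$, so that $Z$ is central. We extend $\pi_i$ and $\pi$ complex linearly.

*2) A family of inputs.* By Lemma B.1, there is $v^0$ on $[0,1]$ with $S(v^0)=e^Ze^{X_0}$. Multiplying all control letters by a scalar $z$ is an algebra homomorphism, so $S(zv^0)=e^{z^kZ}e^{X_0}$.

Put $N=k(n+\dim\mathfrak n)$. For $c\in\mathbb C^N$, let $v_c$ be the concatenation of $c_1v^0,\dots,c_Nv^0$ on $[0,N]$. It is linear in $c$ and satisfies
$$S(v_c)\,e^{-NX_0}=\exp\big((c_1^k+\dots+c_N^k)Z\big). \tag{25}$$

Let $0<\delta\le1/N$. Put $\bar u(\tau)=u(s_i+\delta\tau)$ on $[0,N]$, and define
$$\Omega(c)=\log\big(S(\bar u+v_c)S(\bar u)^{-1}\big)\in\mathfrak n_0.$$
This is a polynomial in $c$ with $\Omega(0)=0$. Its coefficients are bounded independently of $i$ and $\delta$, because $u$ is bounded. Let $\Omega_j$ be its homogeneous part of degree $j$ in $c$.

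The component of $\Omega$ with exactly $j$ control letters is homogeneous of degree $j$ in the pair $(\bar u,v_c)$. For $j<k$, it does not contribute to $\Omega_k$. For $j=k$, its contribution is its value at $\bar u=0$, which is given by (25). Therefore
$$\Omega_k(c)=(c_1^k+\dots+c_N^k)Z+(\text{brackets with more than }k\text{ control letters}). \tag{26}$$

*3) Expansion of the endpoint map.* Consider the input equal to $v_c((t-s_i)/\delta)$ on $[s_i,s_i+N\delta]$ and to zero elsewhere. Let $\mathcal E_j(c)$ be the value at this input of the complexified Taylor term of degree $j$ of $E_{s_i}$. Let $\mathcal F(c)$ be the corresponding value of the Taylor term of degree $k$ of $\theta_i\circ E_{s_i}$. By the chain rule,
$$\mathcal F(c)=\langle b_i,\mathcal E_k(c)\rangle+\mathcal R_1(c). \tag{27}$$
Here $\mathcal R_1$ is a linear combination of products of at least two coordinates of $\mathcal E_1,\dots,\mathcal E_{k-1}$. We have no bound on its coefficients, and will not need one.

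For a small real perturbation supported in $[s_i,s_i+N\delta]$, the forward and backward motions on $[s_i+N\delta,s_i+1]$ cancel. Let $v$ be this perturbation in the rescaled time $\tau$. The remaining motion solves
$$\frac{dx}{d\tau}=\delta\sum_{j=0}^ma_j(\tau)f_j(x),\qquad x(0)=g(s_i),$$
with $a=(1,\bar u+v)$ on $[0,N]$ and $a(\tau)=-(1,\bar u(2N-\tau))$ on $[N,2N]$. The iterated integrals of $a$ of length at most $\ell$ are the coefficients of $S(\bar u+v)S(\bar u)^{-1}$.

Let $\iota(x)=\log(g(s_i)^{-1}x)$. For a word $I=j_1\cdots j_q$, let $f_I$ be the differential operator $f_{j_1}\cdots f_{j_q}$. Repeated use of the fundamental theorem of calculus gives the Chen–Fliess formula [20]
$$\iota(x(2N))=\sum_{|I|\le\ell}\delta^{|I|}\big(S(\bar u+v)S(\bar u)^{-1}\big)_I\,(f_I\iota)(g(s_i))+\delta^{\ell+1}\mathcal Q(v),$$
$$\mathcal Q(v)=\sum_{|I|=\ell+1}\int_{0<\tau_1<\dots<\tau_{\ell+1}<2N}a_{j_1}(\tau_1)\cdots a_{j_{\ell+1}}(\tau_{\ell+1})\,(f_I\iota)(x(\tau_1))\,d\tau .$$
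By Definition 4.1, the $f_j$ and their derivatives are bounded on a fixed ball of the chart $\iota$, uniformly in $i$. There is $\delta_0\in(0,1/N]$, independent of $i$, such that for $\delta\le\delta_0$ the path with $v=0$ stays in half of this ball. The variational equations then bound the derivatives of $x(\tau)$ with respect to $v$ at $v=0$. Hence $\|D^k\mathcal Q(0)\|$ is bounded uniformly in $i$ and $\delta\le\delta_0$.

Take Taylor terms of degree $k$, complexify, and substitute $v=v_c$, so that $S(\bar u+v)S(\bar u)^{-1}=\exp\Omega(c)$. Let the superscript $[\delta]$ multiply each word $I$ by $\delta^{|I|}$. We obtain
$$\langle b_i,\mathcal E_k(c)\rangle=\pi_i\big(\Omega_k(c)^{[\delta]}\big)+\mathcal R_2(c)+\delta^{\ell+1}\mathcal R_3(c). \tag{28}$$
The term $\mathcal R_2$ comes from the powers $\Omega^j$ with $j\ge2$. It is a linear combination of products of at least two coordinates of $\Omega_1,\dots,\Omega_{k-1}$. The polynomial $\mathcal R_3$ has degree $k$, and its coefficients are bounded uniformly in $i$ and $\delta$.

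*4) Elimination of the products.* The coordinates of $\mathcal E_j$ and $\Omega_j$, for $1\le j<k$, form a family of fewer than $N$ homogeneous polynomials of positive degree on $\mathbb C^N$. By the projective dimension theorem, they have a common zero $c^*\ne0$. If $k=1$, any $c^*\ne0$ will do. Normalize $c^*$ so that $\max_j|c_j^*|=1$, and choose an index $q$ with $|c_q^*|=1$. Both $c^*$ and $q$ may depend on $i$ and $\delta$.

A product of at least two polynomials that vanish at $c^*$ has zero gradient there. So the gradients of $\mathcal R_1$ and $\mathcal R_2$ vanish at $c^*$. Differentiating (27) and (28), and using (24) and (26), we find
$$\frac{\partial\mathcal F}{\partial c_q}(c^*)=k\,(c_q^*)^{k-1}\delta^\ell\pi(Z)+O(\|\pi_i-\pi\|)+O(\delta^{\ell+1}).$$
The implied constants are independent of $i$ and $\delta$.

Fix $\delta\le\delta_0$ so small that the last term has modulus at most $\frac12\delta^\ell|\pi(Z)|$. The right-hand side then stays away from zero as $i\to\infty$. The left-hand side is bounded by a fixed multiple of $\|D^k(\theta_i\circ E_{s_i})(0)\|$, which tends to zero by (23). This contradiction proves the lemma. ∎
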